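# Residual Compression with Rank-One Sign Scales Is Stable Without Being Contractive

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual compression speeds up parallel diffusion inference by sending quantized step-to-step changes and feeding the quantization error back. Its analysis assumes a contractive compressor. The 1-bit quantizer of CompactFusion, which scales signs by a product of token and channel means, is not contractive: its error can be polynomially larger than its input. We ask whether its feedback loop can diverge, and prove that it cannot. For $N\times C$ activations that change by at most $\sigma$ per step in entrywise $\ell_1$ norm, the worst-case error after $t$ steps is $\Theta(\sigma\min\{t,N,C\})$. The proof uses an explicit Lyapunov function with dimension-free constants and needs no statistical assumptions. We also show that this stability does not protect individual tokens. The error of a token that has stopped changing can grow like the Fibonacci numbers until it is of order $N$. Changes of at most 1 per entry can produce an error of order $NC$ in a single entry within $O(\log NC)$ steps.

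## 1 Introduction

Parallel diffusion inference exchanges large activation matrices at every denoising step. CompactFusion [1] reduces this traffic by quantizing the difference between the current activation and the receiver's copy. Its 1-bit variant sends one sign per entry, one scale per token and one scale per channel. The authors call these scales a heuristic, and they use this variant to validate an error bound derived for contractive compressors.

Error feedback [2] has a well-developed theory, but its three main branches do not reach this quantizer. **(1)** The standard analyses [3, 4] and their recent tight versions [5] require Euclidean contraction. Gruntkowska et al. [6] allow other norms, but this quantizer expands every entrywise $\ell_p$ norm. **(2)** Results for scaled signs use one scale per tensor [3, 7] or per block [8]. That scale is a least-squares fit, which makes contraction automatic. A product of means is not such a fit. **(3)** Results for compressors with uniformly bounded error [9] do not apply, because here the error scales with the input.

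We therefore ask: **can the feedback loop amplify its own error without bound?** The question is nontrivial even when the activation stops changing. It then asks what happens when a nonnegative table is repeatedly replaced by its absolute deviation from independence.

- **The loop is always stable.** Past errors are forgotten exponentially, on a time scale of order $\min\{N,C\}$, and this order is optimal. To our knowledge, this is the first stability guarantee for the quantizer.
- **A measurable quantity replaces the contraction constant.** Our bound depends on the overlap between the error and its own rank-one scale. It is dimension-free whenever that overlap stays bounded below.
- **Feedback can concentrate the error.** For every $p>1$, the loop can amplify $\ell_p$ errors by order $(NC)^{1-1/p}$ within logarithmically many steps. On that horizon this is tight up to a logarithmic factor.

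## 2 Preliminaries on Rank-One Scales

Matrices are $N\times C$, and $n=\min\{N,C\}\ge2$. Absolute values, positive parts, minima and norms are entrywise, and $\|\cdot\|$ denotes $\|\cdot\|_1$. For $A\ge0$, define

$$\Pi(A)=\frac{(A\mathbf 1)(\mathbf 1^\top A)}{\|A\|},\qquad \Pi(0)=0 .$$

This rank-one matrix has the same row and column sums as $A$. Multiplying out the token and channel scales of [1] gives their 1-bit quantizer,

$$Q(X)=\operatorname{sign}(X)\odot\Pi(|X|),\qquad \operatorname{sign}(0)=+1 .$$

Its error is $X-Q(X)=\operatorname{sign}(X)\odot T(X)$, where

$$T(X)=|X|-\Pi(|X|).$$

All row and column sums of $T(X)$ vanish. We call such a matrix **balanced**.

The map $\Pi$ is the independence fit of a contingency table and the factorization used by Adafactor [10]. Signs with rank-one scales also appear in weight quantization [11]. Iterated row and column standardization is studied in [12], but that iteration takes no absolute values. Our proofs use no results from these works.

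## 3 Method

### 3.1 Ruling Out Contraction

A $\delta$-compressor satisfies $\|X-Q(X)\|_2^2\le(1-\delta)\|X\|_2^2$ for some $\delta>0$. This may hold on average for real residuals, but it fails as a property of $Q$.

**Proposition 3.1 (One-Step Expansion).** *There is an $X\neq0$ with $\|X-Q(X)\|_2^2\ge\frac{n-1}{8}\|X\|_2^2$. For each $p\in[1,\infty]$ and all large $n$, some $X$ has $\|X-Q(X)\|_p>\|X\|_p$.*

See Appendix C.1. The example is one active token together with one active channel.

### 3.2 Accounting for Undershoot and Overshoot

Write a nonzero balanced matrix as $E=U-D$, with $U=E_+$ and $D=(-E)_+$. When $E=T(X)$, the matrix $U$ records where the message undershoots and $D$ where it overshoots. Both have mass $\tau=\|E\|/2$.

If the activation does not change, the next scale is $B=\Pi(|E|)$ and the next state is $T(E)=U+D-B$. This step drains the undershoot $\min(U,B)$ and generates the new undershoot $(D-B)_+$. Define the **drain rate**

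$$\varepsilon(E)=\frac1\tau\sum_{ij}\min(U_{ij},B_{ij}),\qquad \varepsilon(0)=1 .$$

The difficulty is to bound generation by draining. New undershoot appears only where the scale has fallen. Draining can cause such a fall, and each drained unit lowers both a row and a column. We track these effects with three statistics:

$$K=\frac1\tau\sum D\,k\Big(\frac DB\Big),\qquad M=\frac1\tau\sum\frac{(D-B)_+^2}{D},\qquad S=\frac1\tau\sum U\Big(1-\frac UB\Big)_+ .$$

Here $k(z)=z-1$ for $z\le1$ and $k(z)=1-1/z$ for $z\ge1$. The sums run over the support of $D$ or $U$, where $B>0$. Our Lyapunov function is

$$V(E)=\tau\exp\Big(\frac{540K+30M-3S}{541}\Big),\qquad V(0)=0 .$$

**Proposition 3.2 (Lyapunov Function).** *For all balanced $E$ and $\tilde E$:*

1. $0.3\|E\|\le V(E)\le1.5\|E\|$.
2. $V(T(E))\le e^{-\varepsilon(E)/1100}\,V(E)$.
3. $|V(E)-V(\tilde E)|\le14\|E-\tilde E\|$.
4. $\varepsilon(E)\ge1/n$.

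The proof is in Appendix B.

### 3.3 Bounding the Error Under Feedback

**Problem Formulation.** As in [1], the sender computes an activation $a_t^*$, and both sides update their copy by

$$\tilde a_t=\tilde a_{t-1}+Q(a_t^*-\tilde a_{t-1}).$$

Warmup gives $\tilde a_0=a_0^*$. Let $R_t=a_t^*-\tilde a_t$ be the compression error and $\Delta_t=a_t^*-a_{t-1}^*$ the change in the activation. Then

$$X_t=R_{t-1}+\Delta_t,\qquad R_t=X_t-Q(X_t),\qquad R_0=0 .$$

Write $\varepsilon_t=\varepsilon(T(X_t))$.

**Assumptions.** We place no restriction on the $\Delta_t$. In particular, they may depend on earlier errors through the network.

**Theorem 3.3 (Stability).** *For every sequence of changes, $\varepsilon_t\ge1/n$ and*

$$\|R_t\|\le200\sum_{s=1}^t\exp\Big(-\frac1{1100}\sum_{j=s}^{t-1}\varepsilon_j\Big)\|\Delta_s\| .$$

*In particular, if $\|\Delta_s\|\le\sigma$ for all $s$, then $\|R_t\|=O(\sigma\min\{t,n\})$. If $\Delta_s=0$ for all $s\ge2$, then $R_t\to0$ exponentially and $\|R_t\|\le9\|\Delta_1\|$ for all $t$.*

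See Appendix B.6.

**When the bound is dimension-free.** Suppose that at every step, at least half of the undershoot mass lies on entries with $U_{ij}\le\lambda B_{ij}$, where $\lambda\ge1$. Then $\varepsilon_t\ge1/(2\lambda)$, so $\|R_t\|=O(\lambda\sigma)$. Slow recovery therefore requires errors that are large relative to their own token and channel scales.

**Total error.** In the model of [1], $a_t^*=f_t(\tilde a_{t-1})$, and the uncompressed trajectory is $a_t=f_t(a_{t-1})$ with $a_0=\tilde a_0$. If each $f_t$ is $L$-Lipschitz in $\ell_1$ with $L<1$, then

$$\|\tilde a_t-a_t\|\le\|R_t\|+L\|\tilde a_{t-1}-a_{t-1}\|.$$

The total error is thus $O(n\sigma/(1-L))$, with no assumption of uncorrelated errors.

## 4 Stress Tests

### 4.1 Setups

We test the theorem on explicit input sequences. All numbers come from closed formulas, and the proofs are in Appendix C.

### 4.2 Main Results

**Proposition 4.1 (Tightness).** *There is a constant change $\Delta_t=\Delta$ with $\|\Delta\|=\sigma$ for which*

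$$\|R_t\|=(n-1)\big(1-(1-2/n)^t\big)\,\sigma .$$

Together with Theorem 3.3, this shows that the worst-case error is $\Theta(\sigma\min\{t,n\})$ at every horizon.

**Proposition 4.2 (Resonance).** *Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers.*

1. *If 3 divides $C$, there are changes with $\|\Delta_t\|_\infty\le1$ under which the first token never changes after step 1, yet its largest error after step $t\ge1$ is*
$$\frac{F_{t+2}}{1+4(F_{t+3}-2)/(N-1)} .$$
2. *If $n\ge4$, there are changes with $\|\Delta_t\|_\infty\le1$ for which $\|R_t\|_\infty=\Omega(NC)$ at some step $t=O(\log NC)$.*

| Step $t$ | 1 | 4 | 8 | 12 | 16 | 27 |
|---|---|---|---|---|---|---|
| Largest error of the first token | 2.0 | 7.7 | 41.0 | 111.6 | 149.0 | 158.0 |

*Table 1: Part 1 with $N=1024$. Sending no updates at all would leave this token with error 1.*

In part 2 we have $\|\Delta_s\|_p\le(NC)^{1/p}$, so the ratio $\|R_t\|_p/\max_s\|\Delta_s\|_p$ is $\Omega((NC)^{1-1/p})$. Theorem 3.3 and Hölder's inequality bound this ratio by $200\,t\,(NC)^{1-1/p}$ for every input. At logarithmic horizons the exponent $1-1/p$ is therefore exact, and $\ell_1$ is the only $\ell_p$ norm without polynomial amplification.

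### 4.3 Ablation Studies

The growth in Table 1 needs both error feedback and the channel scales.

**Without error feedback.** If $Q$ is applied to $\Delta_t$ alone, the first token has scale zero after step 1. Its error stays below 2.

**Without channel scales.** If each token uses only its own mean magnitude, quantization never increases its largest magnitude. The first token's error stays at most 1.

## 5 Conclusion

Error feedback with the product-of-means sign quantizer is exponentially stable, although the quantizer contracts no $\ell_p$ norm in high dimension. Its worst-case steady-state gain in $\ell_1$ has order $\min\{N,C\}$. The same loop can concentrate error in one token within the length of an ordinary diffusion run, so a small mean absolute error does not certify small per-token error.

## A Limitations

Our constants are not optimized, so Theorem 3.3 gives the correct order but no useful numerical estimate for a 28-step run. The quantity $\sigma$ bounds the changes in the compressed run, whereas [1] bounds those in the uncompressed run. The inputs in Section 4 are adversarial, and we do not claim that trained models produce them. The proof does not cover the 2-bit quantizer of [1], whose error is not balanced. We also leave open whether the stronger condition $\|\Delta_t\|_\infty\le1$ keeps the mean absolute error below a universal constant.

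## B Stability Analysis

### B.1 Analysis Overview

We first study one step $E\mapsto E'=T(E)$ with no change in the activation. Lemma B.1 shows that $\tau e^K$ never increases, which gives boundedness. Lemma B.2 converts the slack in that inequality into decay. A Lipschitz estimate then handles arbitrary changes.

### B.2 Definitions

In B.2–B.4, $E$ is balanced and both $E$ and $E'$ are nonzero. Primes mark quantities of $E'$. The map $T$ is positively homogeneous and $K,M,S,\varepsilon$ are scale-invariant, so we normalize $\tau=1$ and write $\gamma=\tau'$.

Since $E$ is balanced, $U$ and $D$ share their row sums $r_i$ and column sums $c_j$. The same holds for $U'$ and $D'$. Hence

$$B_{ij}=2r_ic_j,\qquad B'_{ij}=2r_i'c_j'/\gamma .$$

Let $G=(D-B)_+$ and $g=\|G\|$. Since $U$ and $D$ have disjoint supports,

$$U'=(U-B)_++G,\qquad D'=(B-|E|)_+\le B,\qquad \gamma=1-\varepsilon+g\le2. \tag{1}$$

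Define the average loss of row and column mass,

$$d=\tfrac12\sum_i(r_i-r_i')_++\tfrac12\sum_j(c_j-c_j')_+ .$$

By (1), $r_i-r_i'\le\sum_j\min(U_{ij},B_{ij})$. Also $\sum_i(r_i-r_i')=1-\gamma$. The same statements hold for columns, so

$$(1-\gamma)_+\le d\le\varepsilon. \tag{2}$$

On the support of $E'$, put

$$\alpha=\frac{r_i}{r_i'},\qquad\beta=\frac{c_j}{c_j'},\qquad w=\sqrt{\max(\alpha,1)\max(\beta,1)}\ \ge1 .$$

Then $B/B'=\gamma\alpha\beta$. By AM–GM, $w-1\le\frac12(\alpha-1)_++\frac12(\beta-1)_+$. Summing against $D'$ or $U'$ gives

$$\sum D'(w-1)\le d,\qquad\sum U'(w-1)\le d. \tag{3}$$

### B.3 A Monotone Quantity

**Lemma B.1.** $\;K'+\frac1{18}M'+\log\gamma\le K-S$.

*Proof.* Let $\mathbb E$ denote expectation over an entry $(i,j)$ drawn with probability $D'_{ij}/\gamma$. Put

$$x=D'_{ij}/B_{ij}\in(0,1],\qquad z=D'_{ij}/B'_{ij}=\gamma x\alpha\beta .$$

Then $K'=\mathbb E\,k(z)$ and $M'=\mathbb E(1-1/z)_+^2$.

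**Step 1: reflection.** The expression $a(1-a/b)$ is invariant under $a\mapsto b-a$. Also $K=g-\sum D(1-D/B)_+$. Therefore

$$\gamma\,\mathbb E(1-x)=\sum D'\Big(1-\frac{D'}B\Big)=\sum|E|\Big(1-\frac{|E|}B\Big)_+=S+g-K .$$

Using (1), this becomes

$$\gamma\,\mathbb Ex=1-\varepsilon+K-S. \tag{4}$$

**Step 2: rows and columns that grow.** Put $\underline\alpha=\min(\alpha,1)$, $\underline\beta=\min(\beta,1)$ and $y=\gamma x\underline\alpha\,\underline\beta$, so that $z=yw^2$. Row $i$ of $B$ sums to $2r_i$, so Cauchy–Schwarz gives

$$\mathbb E[x\mid i]=\frac1{r_i'}\sum_j\frac{(D'_{ij})^2}{B_{ij}}\ge\frac{r_i'}{2r_i}=\frac1{2\alpha}.$$

For $\alpha\le1$ we have $(1-\alpha^2)/(2\alpha)\ge1-\alpha$. Hence

$$\gamma\,\mathbb E[x(1-\underline\alpha^2)]\ge\gamma\,\mathbb E(1-\alpha)_+=\sum_i(r_i'-r_i)_+=\gamma-1+\sum_i(r_i-r_i')_+ .$$

The same bound holds for columns. Since $\underline\alpha\,\underline\beta\le1-\frac12(1-\underline\alpha^2)-\frac12(1-\underline\beta^2)$, we obtain

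$$\mathbb Ey\le\gamma\,\mathbb Ex-(\gamma-1)-d. \tag{5}$$

**Step 3: rows and columns that shrink.** The derivative of $s\mapsto k(e^s)$ is $e^{-|s|}$. Its integral over an interval of length $2\log w$ is largest when the interval is centered at zero. Together with $k(y)\le y-1$, this gives

$$k(z)\le y-1+2(1-1/w). \tag{6}$$

Let $m=\min(\gamma,1)$. We have the identity

$$1-\frac1w+w\Big(m-\frac1w\Big)^2=(1-m)^2+m^2(w-1).$$

By (2), $1-m\le d$. By (3), $m\,\mathbb E(w-1)\le d$. So the right side has expectation at most $(1-m)d+md=d$. As $w\ge1$,

$$\mathbb E(1-1/w)\le d-\mathbb E(m-1/w)^2. \tag{7}$$

Combining (4)–(7) and using $d\le\varepsilon$ yields

$$K'\le K-S-(\gamma-1)-2\,\mathbb E(m-1/w)^2. \tag{8}$$

**Step 4: the slack controls $M'$.** Since $z\le\gamma w^2$,

$$(1-1/z)_+\le(\gamma-1)_++2(1-1/w)\le2|\gamma-1|+2|m-1/w| .$$

Squaring and applying Cauchy–Schwarz gives

$$M'\le18\Big[\tfrac14(\gamma-1)^2+2\,\mathbb E(m-1/w)^2\Big].$$

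For $0<\gamma\le2$ we have $\gamma-1-\log\gamma=\int_1^\gamma\frac{s-1}s\,ds\ge\frac14(\gamma-1)^2$. Substituting these two bounds into (8) proves the lemma. ∎

### B.4 Bounding the Generated Undershoot

**Lemma B.2.** $\;\log\gamma\le30M+3S'-\varepsilon/2$.

*Proof.* Split the support of $G$ into two sets. The entries with $G/D>1/19$ carry mass at most $19\sum G^2/D=19M$.

On the remaining entries $G/B\le1/18$, so $G/B'=\gamma\alpha\beta\,G/B\le w^2/9$. Using $\min(1,u)\le\sqrt u$,

$$G=G\Big(1-\frac G{B'}\Big)_++G\min\Big(1,\frac G{B'}\Big)\le G\Big(1-\frac G{B'}\Big)_++\frac{Gw}3 .$$

We have $U'=G$ on the support of $G$. By (2) and (3), these entries therefore carry mass at most $\gamma S'+(g+\varepsilon)/3$.

Adding the two sets gives $g\le19M+2S'+(g+\varepsilon)/3$, so $g\le30M+3S'+\varepsilon/2$. Finally, $\log\gamma\le\gamma-1=g-\varepsilon$. ∎

### B.5 Proof of Proposition 3.2

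Write $h=(540K+30M-3S)/541$, so that $V=\tau e^h$.

**Part 1.** Clearly $M,S\in[0,1]$ and $K\le1$. Since $D(1-D/B)_+\le B/4$ and $\|B\|=2\tau$, we also have $K\ge-1/2$. Thus $-0.51\le h\le1.06$, which gives $0.6\tau\le V\le3\tau$.

**Part 2.** The claim is trivial if $E'=0$. Otherwise add 540 times Lemma B.1 to Lemma B.2. Since $S\ge0$, the result is

$$541(h'+\log\gamma)\le541h-\varepsilon/2 .$$

Hence $V(E')\le e^{-\varepsilon/1082}V(E)$.

**Part 3.** The map $\Pi$ is 3-Lipschitz on nonnegative matrices. Indeed, differentiating $(A\mathbf1)(\mathbf1^\top A)/\|A\|$ along a segment gives three terms, each of norm at most $\|\dot A\|$. At the origin, use $\|\Pi(A)\|=\|A\|$.

Let $\eta=\|E-\tilde E\|$. Between $E$ and $\tilde E$, the matrices $U$ and $D$ each move by at most $\eta$, the matrix $B$ by at most $3\eta$, and $\tau$ by at most $\eta/2$.

The quantities $\tau K$, $\tau M$ and $\tau S$ are entrywise sums of

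$$a\,k(a/b),\qquad (a-b)_+^2/a,\qquad a(1-a/b)_+,$$

extended continuously to $a,b\ge0$. Differentiation shows that all three are 1-Lipschitz in $a$. Their Lipschitz constants in $b$ are at most 1, 2 and 1. So $H=\tau h$ moves by at most

$$\frac{540\cdot4+30\cdot7+3\cdot4}{541}\,\eta\le4.5\,\eta .$$

On the convex cone $-0.51\tau\le H\le1.06\tau$, the function $\tau e^{H/\tau}$ has partial derivatives satisfying $|e^h(1-h)|\le1$ and $e^h\le3$. Hence $V$ moves by at most $\eta/2+13.5\eta=14\eta$.

**Part 4.** Normalize $\tau=1$. Since $r_i\le1$ and $c_j\ge U_{ij}$, we have $\min(U_{ij},2r_ic_j)\ge r_iU_{ij}$. Thus $\varepsilon\ge\sum_ir_i^2\ge1/N$. By symmetry, $\varepsilon\ge1/C$ as well. ∎

### B.6 Proof of Theorem 3.3

Let $E_t=T(X_t)$ and $E_0=0$. Then $|R_t|=|E_t|$, so $T(R_t)=T(E_t)$. Since $\Pi$ is 3-Lipschitz, $T$ is 4-Lipschitz, and

$$\|E_t-T(E_{t-1})\|=\|T(R_{t-1}+\Delta_t)-T(R_{t-1})\|\le4\|\Delta_t\| .$$

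Parts 2 and 3 of Proposition 3.2 give

$$V(E_t)\le e^{-\varepsilon(E_{t-1})/1100}\,V(E_{t-1})+56\|\Delta_t\| .$$

Unrolling this recursion and using $\|R_t\|\le V(E_t)/0.3$ proves the main bound. Part 4 gives $\varepsilon_t\ge1/n$. So changes of size at most $\sigma$ give $\|R_t\|\le200\sigma\min\{t,1100n+1\}$.

Now suppose $\Delta_s=0$ for $s\ge2$. The main bound gives exponential decay. By Lemma B.1, $\|E_t\|e^{K(E_t)}$ is nonincreasing for $t\ge1$ as long as $E_t\neq0$. Since $K\in[-1/2,1]$,

$$\|R_t\|\le e^{3/2}\|E_1\|\le2e^{3/2}\|\Delta_1\|\le9\|\Delta_1\|. \qquad∎$$

## C Analysis of the Examples

A zero row or column receives scale zero, so every example can be padded with zeros.

### C.1 Proof of Proposition 3.1

Let $X$ be $n\times n$, with $X_{1j}=X_{j1}=1$ for $j\ge2$ and zeros elsewhere. Then $\|X\|_p=(2(n-1))^{1/p}$, while the error at entry $(1,1)$ has magnitude $(n-1)/2$. This proves the Euclidean claim and all cases $p>1$.

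For $p=1$, take $X=I_n$. Its error has norm $2(n-1)$, which exceeds $n$ when $n\ge3$. ∎

### C.2 Proof of Proposition 4.1

By homogeneity, take $\Delta=I_n$ and $\sigma=n$. Suppose that $X_t$ has off-diagonal magnitudes $z$ and diagonal entries $z+q_t$, with $q_t>0$. This holds at $t=1$ with $z=0$ and $q_1=1$.

The scale is then constant and equal to $z+q_t/n$. So $R_t$ has diagonal entries $(1-1/n)q_t$ and off-diagonal magnitudes $q_t/n$. Adding $I_n$ restores the assumed form, with $q_{t+1}=1+(1-2/n)q_t$. Therefore

$$q_t=\tfrac n2\big(1-(1-2/n)^t\big),\qquad\|R_t\|=2(n-1)q_t. \qquad∎$$

### C.3 Proof of Proposition 4.2

**Part 1.** Split the channels into three equal groups. At step 1, change the first token by $0,1,1$ on the three groups, and never change it again. At any step, let $b_1,b_2,b_3$ be its magnitudes in $X_t$ on these groups. Let $s=b_1+b_2+b_3$, and let $j$ index a smallest $b_j$.

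On the other $N-1$ tokens, choose $\Delta_t$ so that $X_t$ equals $1/2$ on group $j$ and $0$ elsewhere. With $\mu=(N-1)/2$, the first token's scale on group $l$ is $s(b_l+\mu\mathbf 1_{l=j})/(s+\mu)$. Its new magnitudes are therefore

$$b_l'=\frac{\mu}{s+\mu}\,b_l\quad(l\ne j),\qquad b_j'=\frac\mu{s+\mu}\,(s-b_j).$$

The matrix $T(X_t)$ is balanced and its other rows are identical. So their errors have magnitude $b_l'/(N-1)\le\mu/(N-1)=1/2$, and the next prescribed input needs only $\|\Delta_{t+1}\|_\infty\le1$.

Up to a common factor, each step replaces the smallest magnitude by the sum of the other two. After $t$ steps the magnitudes are thus a permutation of $\lambda_t(F_t,F_{t+1},F_{t+2})$, where

$$\lambda_0=1,\qquad \frac1{\lambda_{t+1}}=\frac1{\lambda_t}+\frac{2F_{t+2}}\mu .$$

The identity $F_2+\dots+F_{t+1}=F_{t+3}-2$ gives the stated formula.

**Part 2.** Take one special token and three token groups of size $N'=\lfloor(N-1)/3\rfloor$. Likewise take one special channel and three channel groups of size $C'=\lfloor(C-1)/3\rfloor$. Index the resulting blocks by $\{0,1,2,3\}^2$, with 0 the special index.

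Magnitudes that are constant on blocks remain so under $T$, and $\Pi$ commutes with summing over blocks. We may therefore work with the $4\times4$ table of block masses, measured in units of $N'C'/10$.

We keep the table of $|X_t|$ in the following form:

- The corner $(0,0)$, which is a single entry, has mass $y$.
- For $l=1,2,3$, blocks $(0,l)$ and $(l,0)$ each have mass $b_l$. Put $s=b_1+b_2+b_3$.
- Block $(j,j)$ has mass 1, where $b_j$ is smallest. The other eight inner blocks are zero.

Start with $y=0$ and $b_l=1/(300N'C')$. After step 1, change only the inner blocks, resetting them to the prescribed values. The table stays symmetric.

Suppose $s+y\le0.01$. The total mass is then at most $1.02$, and $\pi=(s+y)/(1+2s+y)$ lies in $[s/1.02,\,0.01]$. The scale on block $(0,l)$ has mass $\pi(b_l+\mathbf1_{l=j})$. Since $b_j\le s/3$,

$$s'\ge(1-\pi)(s-b_j)+\pi-b_j\ge1.3\,s .$$

The error has total mass at most $2.04$, so its inner entries have magnitude at most $0.204$. The prescribed inner entries are $0$ or $0.1$, so the next reset satisfies $\|\Delta\|_\infty\le1$.

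After $O(\log NC)$ steps we reach the first input with $s+y>0.01$. Its total mass is at most $3.04$, so its scale at the corner is at least $10^{-4}/3.04$. The corner error is $y$ before this step, and afterwards it is the distance from $y$ to that scale. One of the two is at least half the scale. In the original units, this error is at least $10^{-6}N'C'=\Omega(NC)$. ∎
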